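# The Price of Unknown Memory: Tight Rates for Model Selection in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $A$ actions plays $T$ rounds of a simultaneous game against an opponent with $B$ actions, whose fixed strategy depends on the last $m$ rounds. For unknown $m$, Masoumian and Wright (2024) bound the average reward regret by roughly $(AB)^{3m/2}\sqrt T$. We determine how far the base of this exponential can be lowered. Up to factors polynomial in $m$, $\log T$ and the bound on the bias span, the best possible guarantee is $\lambda^m\sqrt T$, where
$$\lambda=\operatorname{median}\{A,\ B,\ A\sqrt B\}.$$
The lower bound holds for every algorithm, against opponents that are almost uniformly random. The matching algorithm applies to all weakly communicating opponents of bounded span. We also show that the optimal base for known $m$ is $\sqrt{AB}$. Ignorance of the memory therefore has an exponential price if and only if $A\ne B$. For $2\times2$ games, the optimal growth is $2^m$, compared with the earlier $8^m$.

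## 1 Introduction

An opponent who remembers $m$ rounds turns a repeated game into a Markov decision process (MDP) with $(AB)^m$ states. A learner who knows $m$ can achieve regret of order $(AB)^{m/2}\sqrt T$. A learner who does not know $m$ faces a conflict. Searching for a profitable long pattern is wasteful against a simple opponent, and skipping the search is costly against a complex one.

Masoumian and Wright (2024) treat this as model selection in average reward reinforcement learning (RL). Their algorithm MRBEAR balances the regrets of one base learner per memory length, and its guarantee grows as $(AB)^{3m/2}\sqrt T$. Their lower bound concerns known $m$. They leave open a lower bound for model selection itself.

**Main Question.** What is the smallest $r$ such that one algorithm has regret of order $r^m\sqrt T$ for every $m$? General model selection theory suggests $r=AB$, the square of the known-memory base. The answer is smaller, and it has three regimes.

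| Base of the exponential | $B\le A$ | $A\le B\le A^2$ | $B\ge A^2$ |
|---|---|---|---|
| MRBEAR guarantee | $(AB)^{3/2}$ | $(AB)^{3/2}$ | $(AB)^{3/2}$ |
| **Optimal, unknown memory** | $A$ | $B$ | $A\sqrt B$ |
| Optimal, known memory | $\sqrt{AB}$ | $\sqrt{AB}$ | $\sqrt{AB}$ |

Our bounds for unknown memory hold when $T\ge(AB)^{3m}$. For smaller $T$, the MRBEAR guarantee exceeds $T$.

**Why a Median.** A plan for $m$ rounds is a tree with $B^m$ leaves, one for each sequence of opponent actions. To discard a short memory, the learner only needs evidence of unusual behavior somewhere on a profitable tree. It can obtain this by repeatedly playing random trees. Finding one unusual leaf costs $\max\{A,B\}^m$. Pooling weak evidence over many leaves costs $A^mB^{m/2}$. The smaller cost is $\lambda^m$, and the lower bound shows that no adaptive strategy is cheaper.

Section 2 defines the setting. Sections 3 and 4 give the algorithm and its guarantee, and Section 5 gives the lower bounds. Proofs omitted from the main text appear in full in the appendix.

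### 1.1 Related Work

**Average Reward.** Optimism gives $\sqrt T$ regret on a known state space (Bartlett and Tewari, 2009; Jaksch et al., 2010). Boone and Zhang (2024) and Zamir et al. (2026) attain the minimax rate efficiently. Maillard et al. (2011, 2013) and Ortner et al. (2019) select among state representations. The $\sqrt T$ bound of Maillard et al. (2013) involves the total number of states of all candidates, so here it grows exponentially in the longest candidate memory.

**Model Selection.** In bandit and episodic problems, corralling and weighted balancing turn a regret of $C\sqrt T$ into $C^2\sqrt T$ (Agarwal et al., 2017; Cutkosky et al., 2021). This loss is unavoidable for general classes (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Our lower bound uses their principle that low regret on a simple instance limits exploration. Foster et al. (2019) and Kong et al. (2020) exploit the fact that estimating the benefit of a linear model can be easier than learning it.

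**Learning against Opponents with Memory.** Arora (2026) and Liu et al. (2026) study counterfactual regret against adaptive opponents. Ahmadi et al. (2026) study count-based opponents. To our knowledge, the optimal cost of adapting to the memory length has not been determined before.

**Borrowed Techniques.** We use the second moment bound for percolation on trees (Lyons, 1992), and quadratic tests and random-sign priors from distribution testing (see Paninski, 2008). Our hard instance is related to planted paths (Arias-Castro et al., 2008). Steering toward insufficiently explored states follows Kearns and Singh (2002). Our schedule for restarting tests is the logarithmic method of Bentley and Saxe (1980).

## 2 Notation and Problem Setting

The action sets are $\mathcal A=\{1,\dots,A\}$ and $\mathcal B=\{1,\dots,B\}$, with $A,B\ge2$. The learner knows its utility $U:\mathcal A\times\mathcal B\to[0,1]$. In round $t$ the players simultaneously choose $a_t$ and $b_t$. The learner observes $b_t$ and earns $U_t=U(a_t,b_t)$. Note that
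$$\lambda=\min\{\max\{A,B\},A\sqrt B\},\qquad A\le\lambda\le AB\le\lambda^2 .$$

### 2.1 Opponents, Gain, and Bias

An *$m$-state* is an element of $\mathcal S_m=(\mathcal A\times\mathcal B)^m$, and $S_m=(AB)^m$. The state $s\circ(a,b)$ is obtained by appending $(a,b)$ to $s$ and dropping the oldest pair. An opponent of order at most $m$ draws $b_t\sim\psi(\cdot|s_t)$, where $s_t$ lists the last $m$ rounds. A visible history precedes round 1. It is arbitrary in the upper bounds and consists of pairs $(1,1)$ in the lower bounds.

For $H\ge1$, let $\Psi_m(H)$ be the set of these opponents for which some scalar $g_\psi$ and some $h_\psi:\mathcal S_m\to[0,H]$ satisfy
$$g_\psi+h_\psi(s)=\max_a\sum_b\psi(b|s)\big[U(a,b)+h_\psi(s\circ(a,b))\big]\quad\text{for all }s.\tag{1}$$
Then $g_\psi\in[0,1]$ is the optimal gain. The classes $\Psi_m(H)$ are compact and increase with $m$. They contain every weakly communicating opponent of order at most $m$ whose optimal bias has span at most $H$ (Puterman, 1994).

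### 2.2 Model Selection Problem

The regret is $\mathsf{Reg}(\psi,T)=Tg_\psi-\mathbb E\sum_{t=1}^TU_t$. As in Masoumian and Wright (2024), the learner knows $T$ and the span bound $H$.

**Definition 2.1.** Fix $A$ and $B$. A base $r$ is *achievable with unknown memory* if there are a constant $C\geq2$ and an algorithm with inputs $U,H,T$ such that
$$\mathsf{Reg}(\psi,T)\le C(H\log T)^C\,r^m\sqrt T$$
for all $U,H,m$, all $\psi\in\Psi_m(H)$ and all $T\ge C^{m+1}$. It is *achievable with known memory* if this holds when $m$ is also an input.

### 2.3 Trees

A *tree* of depth $\ell$ is a map $\tau:\bigcup_{j<\ell}\mathcal B^j\to\mathcal A$. A word $w=((a_1,b_1),\dots,(a_\ell,b_\ell))$ is a *leaf* of $\tau$, written $w\in\tau$, if $a_j=\tau(b_1,\dots,b_{j-1})$ for all $j$. A *uniform* tree has independent uniform values.

## 3 Algorithm

Let $K=C_0ABH\log(ABHT)$, where $C_0$ is a sufficiently large absolute constant. Let $M$ be the largest integer with $(AB)^{3M}\le T$. The budget of order $k$ is
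$$\mathsf B_k=K^{14}\lambda^k\sqrt T .$$
The *loss relative to $g$* of a run of rounds is $\sum_t(g-U_t)$.

The algorithm tries the orders in turn. For each order it locates the gain by binary search and then tries to earn it. The search uses a subroutine $\mathsf{Audit}(k,m,g)$. This subroutine is cheap against an order $k$ opponent of gain at most $g$, and it does not accept an order $m$ opponent of much larger gain.

> **Algorithm 1.** For $k=0,\dots,M$:
> 1. Set $[g_-,g_+]=[0,1]$.
> 2. While $g_+-g_->1/\sqrt T$:
>    - Set $g=(g_-+g_+)/2$ and $\delta=(g_+-g_-)/4$.
>    - Run $\mathsf{Audit}(k,m,g)$ for $m=k+1,\dots,M+1$. Abort a call once its loss relative to $g$ exceeds $\mathsf B_k$ or its length exceeds $2\mathsf B_k/\delta$.
>    - If all calls accept, set $g_+=g$. Otherwise set $g_-=g-\delta$.
> 3. Run $\mathsf{Optimist}(k)$ until its loss relative to $g_+$ exceeds $\mathsf B_k$.
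>
> Stop after $T$ rounds in total. If the loop ends earlier, play arbitrarily.

Every call starts with no data. For $y\in\mathcal S_k$, let $N(y)$ be the number of rounds played from $y$, rounded down to a power of two (zero if there are none). Let $\hat\psi(\cdot|y)$ be the empirical law of the opponent's actions in the first $N(y)$ of them. Call $\phi\in\Psi_k(H)$ *plausible* if
$$\|\phi(\cdot|y)-\hat\psi(\cdot|y)\|_\infty\le\sqrt{K/N(y)}\tag{2}$$
has held at all times so far, for all $y$ with $N(y)\ge1$.

$\mathsf{Optimist}(k)$ is a version of REGAL.C (Bartlett and Tewari, 2009). It picks a plausible $\phi$ of largest gain and plays a maximizer in (1) for $\phi$. It picks again whenever some $N(y)$ changes. If nothing is plausible, it plays arbitrarily.

### 3.1 The Audit

Fix $k<m$ and $g\in[0,1]$. Write $\bar s\in\mathcal S_k$ for the last $k$ pairs of $s\in\mathcal S_m$, and set
$$\ell=m-k,\quad S=S_k,\quad\Delta=\frac{\lambda^m}{\sqrt T},\quad\rho=\frac{K^8\lambda^\ell}{\Delta},\quad N_0=\lceil K^3B^{\ell/2}\rceil .$$
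The audit spends about $\rho$ per $k$-state. This is affordable because $S\rho\le K^8\lambda^k\sqrt T$.

**Candidates.** An $m$-state $s$ is *known* once $N_0$ rounds have been played from it. Let $\tilde\psi(\cdot|s)$ be the empirical law in those rounds. The candidate set $\mathcal P$ consists of the plausible $\phi$ with $g_\phi\le g$ such that $\|\phi(\cdot|\bar s)-\tilde\psi(\cdot|s)\|_\infty\le\sqrt{K/N_0}$ for every known $s$. The audit **rejects** as soon as $\mathcal P$ is empty. Otherwise define
$$\mu(b|y)=\Big(\inf_{\phi\in\mathcal P}\phi(b|y)-\frac{\rho}{N(y)}\Big)_+,\qquad\beta(y)=1-\sum_b\mu(b|y),$$
with $\rho/0=\infty$. The kernel $\mu$ increases over time and lies below every candidate. By its definition and (2),
$$\min\{1,\rho/N(y)\}\le\beta(y)\le B\big(2\sqrt{K/N(y)}+\rho/N(y)\big).\tag{3}$$

**Stopping Problems.** For a function $v$ on $m$-states and a number $x$, let
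$$Q_xv(s,a)=\sum_b\mu(b|\bar s)\big[U(a,b)-g+v(s\circ(a,b))\big]+\beta(\bar s)x .$$
We use the same formula on $k$-states. Given $x\le K^2$ and a function $f$ with values in $\{0,K\}$, iterate the monotone map $v\mapsto\max\{f,\max_aQ_xv(\cdot,a)\}$ starting from $f$. For any $\phi\in\mathcal P$, equation (1) shows that the iterates stay below $K^2+1+h_\phi$. They therefore increase to a fixed point in $[0,2K^2]$, which we call the *value* of $(f,x)$. We use two such values.

- The *navigation value* $W$, on $\mathcal S_m$, has $x=K^2$. Here $f(s)=K$ exactly when $s$ is not known or $\bar s$ is the root of an unfinished probe (defined next).
- The *return value* $V_z$, on $\mathcal S_k$, has $x=-1$ and $f=K\mathbf 1_{\{z\}}$.

**Probes.** A *launch* at $z\in\mathcal S_k$ freezes the current $\mu,N,\hat\psi$ and $V_z$. All quantities attached to the launch use these frozen copies. Set
$$\operatorname{gap}(y,a)=V_z(y)-Q_{-1}V_z(y,a)\ge0 .$$
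For a word $w$ of length $\ell$, let $y_0=z$ and $y_j=y_{j-1}\circ(a_j,b_j)$, and put
$$y(w)=y_\ell,\qquad P(w)=\prod_{j=1}^\ell\mu(b_j|y_{j-1}),\qquad G(w)=\max_j\operatorname{gap}(y_{j-1},a_j).$$

A *type* is a pair $n,u\in\{2^i:i\in\mathbb Z\}$ with $n\ge1$, $u\ge1/\rho$ and $nu\le S\rho$. There are at most $K^2$ types. For each type, the launch independently draws $\operatorname{Poisson}(\rho/(nu))$ *probes* with *root* $z$. Each probe has an independent uniform tree $\tau$ of depth $\ell$.

The *targets* of a probe are the leaves $w\in\tau$ with $G(w)\le u$, $N(y(w))\ge1$ and $n_w:=\lfloor nP(w)\rfloor\ge1$. For each target, the probe records the opponent's action in the first $2n_w$ rounds after the launch that are played from the $m$-state $zw$. The probe is *finished* when all these actions are recorded.

**Tests.** For a target $w$ and $b\in\mathcal B$, let $\xi_w$ be $\sqrt{n_w}$ times the difference between the frequency of $b$ in the first half of its record and $\hat\psi(b|y(w))$. Define $\xi'_w$ likewise from the second half. A *test set* $F$ is a single target, or a nonempty set of the form $\{\text{targets }w:N(y(w))\ge\nu\}$. When a probe finishes, the audit **rejects** if, for some $b$ and $F$,
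$$\sum_{w\in F}\xi_w\xi'_w>2\theta_F,\qquad\theta_F=K\Big(\sum_{w\in F}\frac{n_w}{N(y(w))}+\sqrt{|F|}\Big).\tag{4}$$

**Attempts.** An *attempt* for a probe starts at its root $z$. It follows $\tau$ while the word played so far is a proper prefix of a target. It then plays actions of zero gap until $V_z=K\mathbf 1_{\{z\}}$ at the current $k$-state. The gaps of its actions sum to at most $\ell u$.

> **Algorithm 2: $\mathsf{Audit}(k,m,g)$.** Repeat the following, where $s$ is the current $m$-state.
>
> *Launching.* While some $z\in\mathcal S_k$ is not yet *ready* and $W(s')<K$ for some $s'$ with $\bar s'=z$, declare $z$ ready. Number the ready states $z_1,z_2,\dots$ in order. When $z_i$ is declared, let $2^j$ be the largest power of two dividing $i$. Launch at each of $z_{i-2^j+1},\dots,z_i$, and recompute $W$.
>
> *Playing.* With $f$ as in the definition of $W$, use the first case that applies.
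> 1. If $W(s)>f(s)$, play an action $a$ with $Q_{K^2}W(s,a)=W(s)$.
> 2. If $s$ is not known, play any action.
> 3. If $\bar s$ is the root of an unfinished probe, make one attempt for such a probe.
> 4. Otherwise $W(s)=0$. **Accept.**

Each state is launched at most $1+\log_2S$ times, so there are at most $SK$ launches. The binary expansion of the number of ready states partitions them into at most $1+\log_2S$ *groups*. The members of a group were launched together, with a common kernel, when all of them were ready.

## 4 Regret Analysis

**Theorem 4.1 (Upper bound).** For every $m^*$ with $(AB)^{3m^*}\le T$ and every $\psi\in\Psi_{m^*}(H)$, Algorithm 1 satisfies
$$\mathsf{Reg}(\psi,T)\le K^{16}\lambda^{m^*}\sqrt T .$$

The algorithm needs no upper limit on the memory as an input. The improvement over MRBEAR is in the exponential factor. Our polynomial factor is larger, and we make no claim of computational efficiency.

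**Guarantees of the Subroutines.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $(KT)^{O(1)}e^{-K/8}$, with an absolute exponent. This is at most $1/T$ for large $C_0$. Every union bound below involves $(KT)^{O(1)}$ events, in expectation when their number is random. The next three lemmas hold conditionally on the history before the call.

**Lemma 4.2.** If $\psi\in\Psi_k(H)$ and $S_k\le T$, then w.o.p. the loss of $\mathsf{Optimist}(k)$ relative to $g_\psi$ never exceeds $K^2\sqrt{S_kT}$.

**Lemma 4.3.** If $\psi\in\Psi_k(H)$ and $g_\psi\le g$, then w.o.p. $\mathsf{Audit}(k,m,g)$ does not reject, and its loss relative to $g$ never exceeds $\mathsf B_k$.

**Lemma 4.4.** If $\psi\in\Psi_m(H)$ and $g_\psi\ge g+\Delta$, then w.o.p. $\mathsf{Audit}(k,m,g)$ does not accept.

Lemma 4.4 keeps $g_+$ from falling far below the true gain, so every abandoned order has small regret. Lemmas 4.2 and 4.3 ensure that the true order is never abandoned. Appendix A.1 gives the details.

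**Random Trees.** The value of $\lambda$ comes from the following lemma.

**Lemma 4.5.** Let $E$ be a set of leaves of one fixed tree of depth $\ell\geq1$, with weights $P(w)\ge0$ and total weight $P(E)$. For a uniform tree $\tau$,
$$\mathbb E\,P(E\cap\tau)=\frac{P(E)}{A^\ell},\qquad\mathbb E\max_{w\in E\cap\tau}P(w)\ge\frac{P(E)}{B\ell\max\{A,B\}^\ell},$$
where an empty maximum is zero.

*Proof.* A leaf belongs to $\tau$ when $\ell$ specified values of $\tau$ are correct. This gives the identity.

Let $\emptyset\neq E'\subseteq E$ and $X=|E'\cap\tau|$. Given $w\in E'\cap\tau$, a leaf of $E'$ that requires $j$ further values belongs to $\tau$ with probability $A^{-j}$. It shares its first $\ell-1-j$ opponent actions with $w$, so there are at most $B^{j+1}$ such leaves. Thus $\mathbb EX^2\le\mathbb EX\cdot B\sum_{j<\ell}(B/A)^j$, and
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{|E'|}{B\ell\max\{A,B\}^\ell}.$$
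Apply this to $E'=\{w\in E:P(w)>x\}$ and integrate over $x>0$. ∎

The second bound governs the tests with one target. The first governs the pooled tests, whose noise $\sqrt{|F|}$ costs a further factor $B^{\ell/2}$.

## 5 Lower Bound

**Theorem 5.1 (Lower bound).** For all $A,B\ge2$ there are a utility $U$ and a constant $c>0$ with the following property. Fix $m\ge1$, $T\ge(AB)^{3m}$ and any algorithm. Let $R_j$ be its worst-case regret over the opponents in $\Psi_j(1)$ that give every action positive probability. Then
$$R_0\,R_m\ge c\,m^{-9}\lambda^mT .$$

These opponents all induce communicating MDPs. The algorithm may depend on $m$, so it does not help to be told that the memory is at most $m$.

**Designing the Game and the Opponents.** Let $\chi(1)=1$, $\chi(2)=-1$ and $\chi(b)=0$ otherwise. Put
$$p_\theta(b)=\frac{1+\theta\chi(b)}B,\qquad U(a,b)=\frac12+\frac12\chi(b)\mathbf 1\{a=1\}.$$
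Against $p_\theta$, action 1 earns $1/2+\theta/B$ in expectation, and every other action earns $1/2$. For $|\theta|,|\theta'|\le1/2$,
$$\operatorname{TV}(p_\theta,p_{\theta'})=|\theta-\theta'|/B,\qquad\operatorname{KL}(p_\theta\|p_{\theta'})\le2(\theta-\theta')^2.\tag{5}$$

Fix $0<\epsilon\le1/(16m^2)$ and $\gamma=\epsilon/(48m)$. The null opponent always plays $p_\gamma$. For the alternative, draw a tree $\tau$ of depth $m$ whose first action is 2 and whose other values are independent and uniform. Draw independent uniform signs $\omega_s$ for $s\in\mathcal S_m$, and set
$$\psi_{\tau,\omega}(\cdot|s)=p_{\gamma+\epsilon\omega_s\mathbf 1\{s\in\tau\}}.$$
To observe a perturbed state, the learner must play action 2 before seeing the opponent actions that identify the leaf. Against the null opponent, each such play costs $\gamma/B$.

**Lemma 5.2.** There is $c_0=c_0(A,B)>0$ with the following property. Let $n\ge B^m$ be an integer with $n\epsilon^2\le c_0\lambda^m/m^4$. Stop any algorithm when it chooses action 2 for the $(n+1)$-st time, or at the end of the game. Then the laws of the stopped transcript under the null and under the random alternative are within $1/(96m)$ in total variation.

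The proof controls the likelihood ratios of all subtrees at once. While they stay near one, an adaptive learner cannot tell which branches to favor. When $B\ge A$, the ratio at depth $j$ fluctuates by about
$$\frac{n\epsilon^2}{B^j(A\sqrt B)^{m-j}}.$$
The leaves and the root give the thresholds $B^m$ and $(A\sqrt B)^m$.

**Known Memory.** The lower bound construction of Masoumian and Wright (2024) uses about $((A-1)(B-2))^{m-1}$ alternatives. To identify the base, we need one that gives up no actions.

**Proposition 5.3.** For $m\ge3$ and $T\ge S_m$, there is a utility for which every algorithm has regret at least $c_Bm^{-5/2}\sqrt{(AB)^mT}-m$ against some communicating opponent in $\Psi_m(2Bm)$. Here $c_B>0$ depends only on $B$.

**Corollary 5.4.** The smallest achievable base is $\lambda$ with unknown memory and $\sqrt{AB}$ with known memory. They are equal if and only if $A=B$.

*Proof.* Theorem 4.1 and Lemma 4.2 give achievability. For the converses, take $T=D^{m+1}$ with a large integer constant $D$. The prefactor in Definition 2.1 is then polynomial in $m$. Letting $m\to\infty$ in Theorem 5.1 and Proposition 5.3 gives $r\ge\lambda$ and $r\ge\sqrt{AB}$, respectively. Finally, $A\sqrt B>\sqrt{AB}$, and $\max\{A,B\}=\sqrt{AB}$ exactly when $A=B$. ∎

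## 6 Conclusion

The base $(AB)^{3/2}$ in the MRBEAR guarantee can be lowered to $\operatorname{median}\{A,B,A\sqrt B\}$ and no further. This is always below the base $AB$ suggested by general model selection, because a memory length can be refuted more cheaply than a longer one can be learned.

**Future Work.** Our bounds leave open the optimal polynomial factors, in particular the dependence on the span. It is also open whether the base $\lambda$ can be attained without a known span bound, or by an efficient algorithm.

## References

- Agarwal, Luo, Neyshabur and Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- Ahmadi, Blum, Chakarov and Dutz (2026). On the power of deception in repeated games. arXiv:2607.23049.
- Arias-Castro, Candès, Helgason and Zeitouni (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*.
- Arora (2026). Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363.
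- Bartlett and Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Bentley and Saxe (1980). Decomposable searching problems I. *Journal of Algorithms*.
- Boone and Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
- Cutkosky, Dann, Das, Gentile, Pacchiano and Purohit (2021). Dynamic balancing for model selection in bandits and RL. *ICML*.
- Foster, Krishnamurthy and Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- Jaksch, Ortner and Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Kearns and Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kong, Valiant and Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
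- Liu, Ozdaglar, Yu and Zhang (2026). Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486.
- Lyons (1992). Random walks, capacity and percolation on trees. *Annals of Probability*.
- Maillard, Munos and Ryabko (2011). Selecting the state-representation in reinforcement learning. *NeurIPS*.
- Maillard, Nguyen, Ortner and Ryabko (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.
- Marinov and Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Masoumian and Wright (2024). Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069.
- Ortner, Pirotta, Lazaric, Fruit and Maillard (2019). Regret bounds for learning state representations in reinforcement learning. *NeurIPS*.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
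- Puterman (1994). *Markov Decision Processes*. Wiley.
- Zamir, Zurek and Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Zhu and Nowak (2022). Pareto optimal model selection in linear bandits. *AISTATS*.

## Appendix A: Missing Proofs

In A.1–A.5 we use that $K$ exceeds any fixed multiple of $ABH$, $B\ell$ and $B\log(KT)$ when $C_0$ is large. We also use $S_m\le AB\,T^{1/3}$ for $m\le M+1$.

Against an opponent of order at most $m$, the successive responses at each $m$-state after any stopping time can be generated in advance as independent samples. Concentration bounds for recorded actions refer to these samples.

### A.1 Proofs of Lemma 4.2 and Theorem 4.1

*Proof of Lemma 4.2.* By Hoeffding's inequality, w.o.p. $\psi$ is always plausible. Then the chosen $\phi$ has $g_\phi\ge g_\psi$. At the current $k$-state $y_t$, (1) and (2) give
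$$\mathbb E_t[g_\psi-U_t]\le\mathbb E_th_\phi(y_{t+1})-h_\phi(y_t)+(H+1)\min\{1,B\sqrt{K/N(y_t)}\},$$
where $\mathbb E_t$ conditions on the past. The minima sum to at most $S_k+3B\sqrt{KS_kT}$. The bias terms telescope, except at the at most $S_k(1+\log_2T)$ changes of $\phi$, each of which costs at most $H$. By Azuma's inequality, the martingale term is w.o.p. at most $(H+1)\sqrt{2KT}$ at all times. The total is at most $K^2\sqrt{S_kT}$. ∎

*Proof of Theorem 4.1.* Assume that the conclusions of Lemmas 4.2–4.4 hold for all calls to which they apply. Assume also that $\sum_t(U_t-g_\psi)\le\mathsf B_0$ on every interval of rounds, which holds w.o.p. by (1) and Azuma's inequality. The failure of these events adds at most 1 to the regret.

Put $\Delta^*=\lambda^{m^*+1}/\sqrt T$. For $k\le m^*$, each step of the search includes the audit with $m=m^*+1$. Hence $g_\psi\le g_++\Delta^*$ throughout. During an audit $g_+-g=2\delta$, so the abort rules bound the regret of an audit of length $t$ by
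$$\mathsf B_k+1+(2\delta+\Delta^*)t\le7\mathsf B_k+\Delta^*t .$$
The same bound holds for a call to $\mathsf{Optimist}(k)$.

Now let $k=m^*$, and consider a step with $g_\psi<g-\delta$. Its audits do not reject or exceed their loss limit. After $t$ rounds of such an audit,
$$\delta t\le\sum(g-U_i)+\sum(U_i-g_\psi)\le2\mathsf B_k,$$
so it does not exceed its time limit either. Thus all these audits accept, unless the game ends. It follows that $g_-\le g_\psi$ throughout the search, and $g_+\le g_\psi+1/\sqrt T$ at its end. By Lemma 4.2, $\mathsf{Optimist}(m^*)$ then runs until round $T$.

Each step shrinks the search interval to at most $3/4$ of its width. So each order makes at most $K^2/100$ calls. Since $\lambda\geq2$, the regret is at most
$$1+\Delta^*T+\frac{7K^2}{100}\sum_{k\le m^*}\mathsf B_k\le K^{16}\lambda^{m^*}\sqrt T.\qquad∎$$

### A.2 Concentration of the Tests

Let $\psi\in\Psi_m(H)$. For a probe, an action $b$ and a test set $F$, put
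$$d_w=\sqrt{n_w}\,\big(\psi(b|zw)-\hat\psi(b|y(w))\big),\qquad D_F=\sum_{w\in F}d_w^2 .$$
Call the probe *decisive* if $D_F>7\theta_F$ for some $b$ and $F$. For fixed $\psi$, this property is determined when the probe is drawn.

**Lemma A.1.** W.o.p. the following hold for all probes. A decisive probe causes rejection if it finishes. If $\psi\in\Psi_k(H)$ was plausible at the launch, the probe does not cause rejection.

*Proof.* Write $\xi_w=d_w+\zeta_w$ and $\xi'_w=d_w+\zeta'_w$, and view these as vectors indexed by $F$. Given the launch, the noise variables are independent and centered, with $\mathbb Ee^{t\zeta_w}\le e^{t^2/8}$. So w.o.p.
$$\max_w|\zeta_w|\le\sqrt K,\qquad|\langle d,\zeta+\zeta'\rangle|\le\sqrt{KD_F},\qquad|\langle\zeta,\zeta'\rangle|\le\sqrt K\|\zeta\|_2\le K\sqrt{|F|}.$$
The last bound is obtained by conditioning on $\zeta$. Hence
$$\Big|\sum_{w\in F}\xi_w\xi'_w-D_F\Big|\le\tfrac12D_F+\tfrac32K\sqrt{|F|}.$$
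If $D_F>7\theta_F$, the statistic in (4) exceeds $2\theta_F$. If $\psi$ was plausible, then $D_F\le K\sum_Fn_w/N(y(w))$, and the statistic is at most $\frac32\theta_F$. The expected number of probes is at most $SK^3\rho^2$, so a union bound applies. ∎

### A.3 Proof of Lemma 4.3

By Hoeffding's inequality, w.o.p. $\psi\in\mathcal P$ at all times. Then $\mu\le\psi$, and by Lemma A.1 the audit does not reject. It remains to bound the loss.

**Total Gap.** The number of probes of type $(n,u)$ is dominated by a Poisson variable of mean $SK\rho/(nu)\ge K$. W.o.p. it is at most six times this mean.

An attempt reaches a given target $w$ with conditional probability at least $P(w)\ge1/n$. By the Chernoff bound, w.o.p. $\lceil Kn\rceil$ attempts reach every target at least $2n_w$ times. The last response is recorded in the following round, so each probe receives at most $2Kn$ attempts. The gaps of all attempts therefore sum to at most
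$$K^2\cdot\frac{6SK\rho}{nu}\cdot2Kn\cdot\ell u\le K^5S\rho .$$

**A Potential.** Let $v_t$ be $W$ in cases 1 and 2. During an attempt, let it be the probe's $V_z$, evaluated at the last $k$ pairs. Since $\mu\le\psi$ and $U-g+v_t\ge-1$,
$$\mathbb E_t[U_t-g+v_t(s_{t+1})]\ge v_t(s_t)-e_t .$$
Here $e_t=2K^2\beta(\bar s_t)$ in case 1, $e_t=3K^2$ in case 2, and $e_t$ is the gap of the action during an attempt.

Case 2 occurs at most $S_mN_0\le K^5\sqrt T$ times. By (3), $\sum_t\beta(\bar s_t)\le K^2\sqrt{ST}+KS\rho$. Together with the total gap, this gives $\sum_te_t=O(K^{13}\lambda^k\sqrt T)$.

**Changes of Potential.** To telescope, we count the rounds with $v_{t+1}(s_{t+1})<v_t(s_{t+1})$. An attempt starts where $W=K\le V_z(z)$, so its start causes no drop. It ends either where $V_z=0$, or at $z$ with $V_z(z)=K$. In the second case $W\ge K$, unless all probes at $z$ are now finished. That happens at most once per launch.

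Every other drop requires a change of $W$. This happens only when some $N(y)$ changes, an $m$-state becomes known, a launch occurs, or a root finishes its probes. In total there are $O(SK+S_m)$ drops, each of size at most $2K^2$.

By Azuma's inequality, the martingale term is w.o.p. at most $K^3\sqrt T$ at all times. The loss is therefore always $O(K^{13}\lambda^k\sqrt T)$, which is at most $\mathsf B_k$. ∎

### A.4 A Discrepancy Produces Decisive Probes

Let $\psi\in\Psi_m(H)$. Given the history before a launch, its number of decisive probes is Poisson. We call the mean $q$ the *intensity* of the launch. Put $\eta=\Delta/K^2$, so that $\rho\eta=K^6\lambda^\ell\ge K^6A^\ell$.

**Lemma A.2.** Consider a launch at $z$ and any $\phi$ that is plausible at that time. Fix $b\in\mathcal B$, a number $0<\epsilon\le B^{-\ell/4}$ and a power of two $u\ge1/\rho$. Let $E$ be a set of leaves of one tree such that every $w\in E$ satisfies
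$$G(w)\le u,\qquad N(y(w))\ge\rho/\epsilon,\qquad|\psi(b|zw)-\phi(b|y(w))|\ge\epsilon .$$
If $\epsilon P(E)\ge\eta$, then $q+2/S\ge K^4\epsilon/u$.

*Proof.* The weights of the leaves of a tree sum to at most one, so $\epsilon\ge\eta$. By (2), $|\phi(b|y(w))-\hat\psi(b|y(w))|\le\sqrt{K\epsilon/\rho}\le\epsilon/2$ on $E$. Thus $d_w^2\ge n_w\epsilon^2/4$ for targets in $E$.

We exhibit two functions $Y(\tau)\in[0,1]$. For each, a probe of type $(n,u)$ with tree $\tau$ is decisive whenever $nY(\tau)\ge1$.

*One target.* For $F=\{w\}\subseteq E$, we have $7\theta_F\le n_w\epsilon^2/8+7K$. So $n_w\epsilon^2>56K$ makes the probe decisive, and we may take
$$Y=\frac{\epsilon^2}{57K}\max_{w\in E\cap\tau}P(w).$$
By Lemma 4.5, $\mathbb EY\ge\epsilon\eta/(K^2\max\{A,B\}^\ell)$.

*Pooled targets.* Let $F$ consist of the targets with $N(y(w))\ge\rho/\epsilon$. Then
$$D_F\ge\frac{\epsilon^2}4\big(nP(E\cap\tau)-B^\ell\big),\qquad7\theta_F\le7K\big(n\epsilon/\rho+B^{\ell/2}\big).$$
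Since $\epsilon^2B^\ell\le B^{\ell/2}$, we may take
$$Y=\frac{\big(\epsilon^2P(E\cap\tau)/4-7K\epsilon/\rho\big)_+}{8KB^{\ell/2}}.$$
By Lemma 4.5 and $\rho\eta\ge K^6A^\ell$, we get $\mathbb EY\ge\epsilon\eta/(K^2(A\sqrt B)^\ell)$.

The better choice has $\mathbb EY\ge\epsilon\eta/(K^2\lambda^\ell)$. Summing over $n=1,2,4,\dots$ gives $\sum_nn^{-1}\mathbf 1\{nY\ge1\}\ge Y$. The values with $nu>S\rho$ are not types, but their rates $\rho/(nu)$ sum to at most $2/S$. Therefore
$$q+\frac2S\ge\frac\rho u\,\mathbb EY\ge\frac{K^4\epsilon}u.\qquad∎$$

### A.5 Proof of Lemma 4.4

The hypothesis implies $\Delta\le1$. Fix a policy $\pi^*:\mathcal S_m\to\mathcal A$ that attains the maximum in (1) for $\psi$.

**High Probability Event.** Let $q_z$ be the sum of the intensities of all launches at $z$. Call $Z\subseteq\mathcal S_k$ *unlucky* if $\sum_{z\in Z}q_z>K$ and no launch in $Z$ drew a decisive probe. For fixed $Z$, the product of $e^q\mathbf 1\{\text{no decisive probe}\}$ over the successive launches in $Z$ is a martingale of mean one. So $Z$ is unlucky with probability at most $e^{-K}$.

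Consider an independent trajectory of $\pi^*$ against $\psi$ from a state $s$. Let $p_s$ be the probability, given the whole audit, that $\{\bar s_0,\dots,\bar s_t\}$ is unlucky for some $t\le2K/\Delta$. Then $\mathbb Ep_s\le(1+2K/\Delta)e^{-K}$. By Markov's inequality, Lemma A.1 and Hoeffding's inequality, w.o.p.:

- $p_s\le1/10$ for all $s$;
- every decisive probe that finishes causes rejection;
- $\|\tilde\psi(\cdot|s)-\psi(\cdot|s)\|_\infty\le\sqrt{K/N_0}$ for all known $s$.

Suppose that the audit accepts at a state $s_0$ in an outcome with these properties. Fix that outcome. Let $W$ and $\mu$ denote their final values, and choose $\phi$ in the final candidate set. Then $W(s_0)=0$. For each group $\Gamma$, let $\mu_\Gamma$ and $\beta_\Gamma$ be the kernel and missing mass at its common launch. We derive a contradiction.

**An Auxiliary Play.** Run $\pi^*$ against $\phi$ from $s_0$, numbering the rounds from 0. All remaining probabilities refer to this play.

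Attach an independent uniform $X_t\in[0,1]$ to each round. For a kernel $\mu'$, call round $t$ a *$\mu'$-failure* if $X_t\phi(b_t|\bar s_t)>\mu'(b_t|s_t)$. Thus $b$ is played without failure with probability $\min\{\phi(b|\bar s_t),\mu'(b|s_t)\}$. For a kernel used by the audit, this equals $\mu'(b|\bar s_t)$. A $\psi$-failure has conditional probability
$$\varepsilon_t=\operatorname{TV}\big(\psi(\cdot|s_t),\phi(\cdot|\bar s_t)\big).$$
Define the cost
$$c_t=\Delta+g+h_\phi(\bar s_t)-\mathbb E_t[U_t+h_\phi(\bar s_{t+1})].$$
By (1) and $g_\phi\le g$, it lies in $[\Delta,H+2]$. Let $\sigma$ be the first $t\geq0$ at which one of the following holds.

- (a) $\sum_{i<t}c_i>K$.
- (b) $W(s_t)\ge K$, or round $t-1$ was a $\mu$-failure.
- (c) Round $t-1$ was a $\mu_\Gamma$-failure for a group $\Gamma$ that meets $\{\bar s_0,\dots,\bar s_{t-1}\}$.
- (d) $W(s_t)<K$, and the sum of $q_z$ over the set $\{\bar s_0,\dots,\bar s_t\}$ exceeds $K$.
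- (e) Round $t-1$ was a $\psi$-failure.

Then $\sigma\le2K/\Delta$ and $\sum_{t<\sigma}c_t\le2K$. We write $\Pr(\mathrm a)$ for the probability that (a) holds at time $\sigma$, and similarly for the others. We will show that the union of the five events has probability less than one.

If $W(s_t)<K$, and in particular if $t<\sigma$, then $s_t$ is known, $\bar s_t$ is ready, and all probes at $\bar s_t$ are finished. Hence none of those probes is decisive, and
$$\|\psi(\cdot|s_t)-\phi(\cdot|\bar s_t)\|_\infty\le2\sqrt{K/N_0}\le2B^{-\ell/4}/K.\tag{6}$$

**A Potential Inequality.** Let $v$ be the value of some $(f,x)$ for a kernel $\mu'$ used by the audit. Put $\gamma_t=v(s_t)-Q_xv(s_t,a_t)\ge0$. Let $t_0\le\sigma$ be a stopping time. Let $\sigma'$ be the earlier of $\sigma$ and the time just after the first $\mu'$-failure from $t_0$ on. Let $I$ indicate such a failure in $[t_0,\sigma')$. Then
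$$\mathbb E_{t_0}\Big[\sum_{t_0\le t<\sigma'}\gamma_t+xI+v(s_{\sigma'})(1-I)\Big]\le v(s_{t_0})+H+1+\mathbb E_{t_0}\sum_{t_0\le t<\sigma}c_t.\tag{7}$$

Indeed, $v(s_t)-\gamma_t$ is the conditional mean of the variable that equals $x$ on failure and $U_t-g+v(s_{t+1})$ otherwise. By telescoping, the left side of (7) equals $v(s_{t_0})$ plus the expected sum of $g-U_t$ over the rounds of $[t_0,\sigma')$ without failure. Including the single failed round changes this sum by at most 1. The definition of $c_t$ then gives (7).

The law of $b_t$ and the kernel $\mu'$ depend only on $\bar s_t$. So (7) remains valid if, in the arguments of $v$, we replace $s_{t_0}$ by any $m$-state with the same last $k$ pairs and update it along the play.

**Event (a).** By (1) for $\psi$ and $g_\psi\ge g+\Delta$,
$$c_t\le\mathbb E_t(h_\psi-h_\phi)(s_{t+1})-(h_\psi-h_\phi)(s_t)+(H+1)\varepsilon_t .$$
Also $\mathbb E\sum_{t<\sigma}\varepsilon_t=\Pr(\mathrm e)\le1$. Thus $\mathbb E\sum_{t<\sigma}c_t\le4H$, and $\Pr(\mathrm a)\le4H/K\le1/10$.

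**Event (b).** Apply (7) to $W$ with $t_0=0$. This gives $K\Pr(\mathrm b)\le6H$, so $\Pr(\mathrm b)\le1/10$.

**Event (c).** Let $t_\Gamma$ be the first time with $\bar s_t\in\Gamma$, and suppose $t_\Gamma<\sigma$. When $z=\bar s_{t_\Gamma}$ was declared ready, the navigation value was below $K$ at some $m$-state ending in $z$. The kernel $\mu'$ at that time satisfies $\mu'\le\mu_\Gamma$, so every $\mu_\Gamma$-failure is a $\mu'$-failure.

Apply (7) to that navigation value, started at that $m$-state. The probability of a $\mu'$-failure in $[t_\Gamma,\sigma)$ is at most $(3K+H+1)/K^2\le4/K$. Therefore
$$\mathbb E\sum_{t_\Gamma\le t<\sigma}\beta_\Gamma(\bar s_t)=\Pr(\text{(c) holds for }\Gamma)\le4/K.\tag{8}$$
Summing over the groups gives $\Pr(\mathrm c)\le1/10$.

**Event (d).** If (d) holds and (e) does not, the play has visited an unlucky set without a $\psi$-failure. The probability of following a given path without a $\psi$-failure is at most the probability of that path against $\psi$. So this event has probability at most $p_{s_0}\le1/10$.

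**Event (e).** Fix $b$ and put $e_t=|\psi(b|s_t)-\phi(b|\bar s_t)|$. We bound $\mathbb E\sum_{t<\sigma}e_t$. By (6), the rounds $t<\ell$ contribute at most $2\ell/K$.

For $\ell\le t<\sigma$ with $e_t>0$, write $s_t=zw$, where $z=\bar s_{t-\ell}$. Let $\Gamma$ be the group of $z$, and use the data frozen at $z$ when $\Gamma$ was launched. Let $\epsilon$ be the power of two with $\epsilon\le e_t<2\epsilon$. Put $\bar q_z=q_z+2/S$, and let $u$ be the power of two with
$$u<K^4\epsilon/\bar q_z\le2u .$$
Let $t_z$ be the time of the first visit to $z$. By (b) and (d),
$$\sum_z\bar q_z\mathbf 1\{t_z<\sigma\}\le K+2.\tag{9}$$
Each such round is of one of four kinds.

1. *$\epsilon<\eta$.* These rounds contribute at most $2\eta\cdot2K/\Delta=4/K$.

2. *$N(y(w))<\rho/\epsilon$.* By (3), $e_t\le2\beta_\Gamma(\bar s_t)$. By (8), these rounds contribute at most $8(1+\log_2S)/K$.

3. *$G(w)>u$.* Then $e_t\le4\bar q_zG(w)/K^4$. Apply (7) to $V_z$ from time $t_z$, noting that $\sigma'=\sigma$ by (c). The conditional expected sum of its gaps over $[t_z,\sigma)$ is at most $3K^2$. Each round belongs to at most $\ell$ of the words $w$. By (9), these rounds contribute at most $12\ell K^2(K+2)/K^4\le24\ell/K$.

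4. *None of the above.* Fix $t$ and $\epsilon$. Condition on the play up to time $t-\ell<\sigma$, which determines $z$ and $u$. By (6), only $\eta\le\epsilon\le B^{-\ell/4}$ can occur. By (9), $u\ge\epsilon\ge\eta\ge1/\rho$.

   Over the next $\ell$ rounds, $\pi^*$ follows a fixed tree. Let $E$ be the set of its leaves that satisfy the three conditions of Lemma A.2. Since $\bar q_z<K^4\epsilon/u$, that lemma gives $\epsilon P(E)<\eta$. If $t<\sigma$, these $\ell$ rounds contain no $\mu_\Gamma$-failure. So the conditional probability that $t<\sigma$ and $w\in E$ is at most $P(E)$.

   Each pair $(t,\epsilon)$ thus contributes at most $2\eta$. The total is at most $4(1+\log_2(1/\eta))/K$.

Summing over $b$, and using $1/\eta\le K^2\sqrt T$,
$$\Pr(\mathrm e)=\mathbb E\sum_{t<\sigma}\varepsilon_t=O\Big(\frac{B(\ell+\log(KT))}K\Big)\le\frac1{10}.$$

The union of (a)–(e) therefore has probability at most $1/2$. This is a contradiction, because one of them holds at the finite time $\sigma$. ∎

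### A.6 Proof of Lemma 5.2

Constants in this proof may depend on $A$ and $B$. Probabilities refer to the null opponent, and all counts and products run over the rounds before the stop. At most $n$ of these rounds are played from a state that begins with action 2. No other state can be perturbed.

**The Case $B\le A$.** Here $\lambda=A$. A state that begins with action 2 is a leaf of $\tau$ with probability $A^{1-m}$. By the chain rule and (5), the KL divergence from the null law to the law under $\psi_{\tau,\omega}$ has average at most $2n\epsilon^2A^{1-m}$. Convexity and Pinsker's inequality give the claim for small $c_0$.

**The Case $B>A$.** Here $\lambda=\min\{B,A\sqrt B\}$. We consider only states and nonempty words that begin with action 2.

*Counts.* For a word $v$ of length $j\le m$, let $N_v$ count the rounds played from states that begin with $v$. We claim that, for a large constant $C_1$, with probability at least $1-1/(400m)$,
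$$N_v\le n_j:=C_1m^2nB^{-j}\quad\text{for all }v.\tag{10}$$
Each counted round comes from one of the first $n$ plays of action 2, together with $j$ specified opponent actions. Split these plays into $m$ classes by their index modulo $m$. Plays in one class are at least $m$ rounds apart. So the count from one class is dominated by a binomial variable with $\lceil n/m\rceil$ trials and success probability at most $2B^{-j}$.

A binomial variable exceeds six times its mean plus $x$ with probability at most $2^{-x}$. Take $x$ to be a large multiple of $m$. Since $nB^{-j}\ge1$, a union bound over words and classes proves (10).

*Likelihood ratios.* Put $x_t=\chi(b_t)/(1+\gamma\chi(b_t))$. It has conditional mean zero, and $|x_t|\le2$. For an $m$-state $s$, define
$$L_s^\pm=\prod_{t:s_t=s}(1\pm\epsilon x_t),\qquad L_s=\frac{L_s^++L_s^-}2,\qquad D_s=\frac{L_s^+-L_s^-}2 .$$
For shorter nonempty words $v$, and for the empty word, define
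$$L_v=\frac1A\sum_a\prod_bL_{v(a,b)},\qquad L_\emptyset=\prod_bL_{(2,b)}.$$
The values of the tree and the signs are independent, so $L_\emptyset$ is the likelihood ratio of the random alternative to the null.

A round played from $s$ changes $D_s$ by $\epsilon x_tL_s$ and $L_s$ by $\epsilon x_tD_s$. Each $L_v$ is affine in $L_s$, so it changes by $\epsilon x_tD_s\,\partial L_v/\partial L_s$. In particular, all these processes are martingales.

*Simultaneous control.* Put $\delta=1/(400Bm)$ and $d=C_2\epsilon\sqrt{mn_m}$, where $C_2$ is a large constant. Freeze all the martingales as soon as some $|L_v-1|$ exceeds $\delta$, some $|D_s|$ exceeds $d$, or the next round would violate (10).

Let $v$ be a prefix of $s$ of length $j$. The derivative $\partial L_v/\partial L_s$ has one factor for each level between them. That factor is a product of $B-1$ ratios, divided by $A$ except at the empty word. Before freezing, therefore,
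$$0\le\partial L_v/\partial L_s\le A^{1+j-m}(1+\delta)^{Bm}\le2A^{1+j-m}.$$
So $D_s$ moves in at most $n_m$ predictable rounds, by at most $4\epsilon$ each time. Likewise $L_v$ moves in at most $n_j$ predictable rounds, by at most $4\epsilon dA^{1+j-m}$ each time.

Apply the maximal Azuma inequality and a union bound. With probability at least $1-1/(400m)$, the frozen processes always satisfy $|D_s|\le d$ and
$$|L_v-1|\le C_2\sqrt{mn_j}\,\epsilon dA^{1+j-m}=\frac{C_1C_2^2A\,m^3n\epsilon^2}{B^j(A\sqrt B)^{m-j}}\le\frac{C_1C_2^2Ac_0}m .$$
The last expression is at most $\delta$ for small $c_0$. If (10) also holds, freezing never occurs. Hence the total variation distance is
$$\mathbb E(1-L_\emptyset)_+\le\delta+\frac1{200m}\le\frac1{96m}.\qquad∎$$

### A.7 Proof of Theorem 5.1

**Span.** Every $\psi=\psi_{\tau,\omega}$ has full support. It is therefore communicating, and (1) has a solution $(g_\psi,h)$.

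Compare two initial states. From the second, copy for $m$ rounds the actions of the optimal policy started at the first. By (5), the opponent's actions can be coupled to agree throughout with probability at least $1-m\epsilon$. In that case the rewards and final states agree. Iterating (1) gives $\operatorname{sp}(h)\le m\epsilon(m+\operatorname{sp}(h))$, where $\operatorname{sp}$ denotes the span. Thus $\operatorname{sp}(h)\le1$ and $\psi\in\Psi_m(1)$.

**Gain.** Consider blocks of $2m+1$ rounds. Play action 2 for $m$ rounds, and then follow $\tau$ for $m$ rounds to a leaf $s$. In the last round, play action 1 if $\omega_s=1$ and action 2 otherwise. The block's expected utility is at least $(2m+1)/2+(\epsilon/B)\mathbb EF$, where
$$F=\sum_{t=m+1}^{2m+1}\omega_{s_t}\mathbf 1\{s_t\in\tau\}\mathbf 1\{a_t=1\}.$$

Let $\bar F(\tau,\omega)$ be the mean of $F$ when the opponent's actions are drawn from $p_\gamma$. It does not depend on the state at the start of the block. Under this law the first $2m$ rounds are independent of $\omega$. So the first $m$ terms average to zero over the signs, and the last averages to $1/2$.

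By (5), passing to the true opponent changes the mean of $F$ by at most $2(m+1)m\epsilon\le1/4$. Repeating the block gives
$$\mathbb E_{\tau,\omega}\,g_{\psi_{\tau,\omega}}\ge\frac12+\frac{\epsilon}{4B(2m+1)}\ge\frac12+\frac\epsilon{12Bm}.\tag{11}$$

**Choice of Parameters.** First, $R_0\ge\sqrt T/(16B)$. To see this, take $\theta=1/(4\sqrt T)$. By (5) and Pinsker's inequality, the transcripts against $p_\theta$ and $p_{-\theta}$ are within $1/2$ in total variation. Each action loses $\theta/B$ against one of them, so the two regrets sum to at least $\theta T/(2B)$.

Put $R=\max\{R_0,\sqrt T\}\le16BR_0$. For a small constant $c_1=c_1(A,B)$, set
$$\epsilon=\frac{c_1\lambda^m}{m^6R},\qquad n=\Big\lceil\frac{4608Bm^2R}\epsilon\Big\rceil .$$
Since $R^2\ge(AB)^{3m}$, we have $\epsilon\le1/(16m^2)$ and $n\ge B^m$. Also $n\epsilon^2\le9216Bc_1\lambda^m/m^4$. So Lemma 5.2 applies when $c_1$ is small.

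**Regret.** Suppose first that $n>T/(48m)$. Then $R^2\ge c'm^{-9}\lambda^mT$ for a constant $c'>0$. The theorem follows because $R_m\ge R_0\ge R/(16B)$.

Otherwise, let $J$ be the number of plays of action 2. Against the null opponent, $(\gamma/B)\mathbb EJ\le R$, so $\Pr(J>n)\le1/(96m)$. By Lemma 5.2, $\Pr(J>n)\le1/(48m)$ under the random alternative. There, $\mathbb EJ\le2T/(48m)$.

At most $J$ rounds are played from a leaf of $\tau$. The learner's expected utility is therefore at most $T/2+\gamma T/B+\epsilon\,\mathbb EJ/B$. Together with (11), this gives
$$R_m\ge\frac{\epsilon T}{Bm}\Big(\frac1{12}-\frac1{48}-\frac2{48}\Big)=\frac{c_1\lambda^mT}{48Bm^7R}.$$
Since $R\le16BR_0$, the theorem follows. ∎

### A.8 Proof of Proposition 5.3

Read the opponent's actions modulo $B$. Put $f(a,b)=b+\mathbf 1\{a=1\}$, $\zeta=1/(2Bm)$ and $\epsilon=\sqrt{\zeta S_m/(16T)}\le1/4$.

The null opponent plays $f(a_{t-m},b_{t-m})$ with probability $1-\zeta$, and otherwise draws from $p_0$. For $s^*\in\mathcal S_m$, the opponent $\psi_{s^*}$ is the same, except that it uses $p_\epsilon$ in place of $p_0$ at $s^*$. Define
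$$U(a,b)=\frac12+\frac14\big[\chi(b)-(1-\zeta)\chi(f(a,b))\big],\qquad\Phi(s)=\frac{1-\zeta}4\sum_{(a,b)\text{ in }s}\chi(f(a,b)).$$
Then $|\Phi|\le m/4$. Against $\psi_{s^*}$, for every action of the learner,
$$\mathbb E_t[U_t+\Phi(s_{t+1})-\Phi(s_t)]=\frac12+\alpha\mathbf 1\{s_t=s^*\},\qquad\alpha=\frac{\zeta\epsilon}{2B}.\tag{12}$$

In each residue class of rounds modulo $m$, the opponent acts as a counter that the learner may increment. Without noise, the learner can set each counter in $B-1$ moves and then play any desired action. So it can reach any state in $Bm$ rounds with probability at least $1-Bm\zeta=1/2$.

The diameter is thus at most $2Bm$, and it bounds the bias span (Bartlett and Tewari, 2009). Repeatedly steering to $s^*$ and using (12) gives $g_{\psi_{s^*}}\ge1/2+\alpha\zeta$.

Let $N_s$ count the rounds played from $s$. Choose $s^*$ with $\mathbb EN_{s^*}\le T/S_m$ under the null. By convexity and (5), each visit contributes at most $2\zeta\epsilon^2$ to the KL divergence. For $m\ge3$ we have $1/S_m\le\zeta/4$. Pinsker's inequality therefore gives, against $\psi_{s^*}$,
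$$\mathbb EN_{s^*}\le\frac T{S_m}+T\sqrt{\frac{\zeta\epsilon^2T}{S_m}}\le\frac{\zeta T}2 .$$
By (12), the regret is at least
$$\frac{\alpha\zeta T}2-\frac m2=\frac{\zeta^{5/2}}{16B}\sqrt{S_mT}-\frac m2.\qquad∎$$
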